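# The Exact Error Floor of Loss-Driven Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair federated learning methods often recompute their aggregation weights from the clients' current losses. The convergence theorem for the entropy-based method FedEBA+ is proved with these weights held fixed. Later analyses either treat particular objectives or bound the distance to a fixed weight vector. We determine the exact worst-case accuracy of every continuous loss-driven rule on bounded nonconvex losses. It equals $\kappa_*\zeta/\sqrt{1-\kappa_*^2B^2}$, where $(\zeta,B)$ measure gradient dissimilarity and $\kappa_*$ is the $\ell_1$ distance from the rule to the normalized gradient fields. Local SGD with moving weights reaches every larger accuracy at the usual stochastic rate, and no algorithm can guarantee a smaller one. For entropy-based aggregation the floor is zero, and no dissimilarity assumption is needed. Under client sampling, exponential scores are the only self-normalized scores with zero floor. We also find the sharp factor by which reweighting can increase the variance of convex client losses.

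## 1 Introduction

In federated learning (FL), a server trains one model by combining updates that clients compute on their own data [1]. The resulting model may serve some clients much worse than others. A common remedy gives more weight to clients whose loss is currently high [2–5].

FedEBA+, due to Wang et al. [6], obtains the weights $p_i\propto e^{F_i/\tau}$ from a maximum-entropy principle. Its main theorem [6, Theorem 5.1] considers $m$ clients, $K$ local steps and $T$ rounds. Under bounded gradient dissimilarity, it bounds the squared norm of $\sum_ip_i\nabla F_i$ by

$$
O\!\left(\frac{\Delta+m\sum_iw_i^2\sigma^2}{\sqrt{mKT}}+\frac{\sigma^2/K+(1+\chi^2_{w\|p})\sigma_G^2}{T}\right).\tag{1}
$$

Here $\Delta$ is the initial gap, $w$ is a fixed weight vector, and $\sigma,\sigma_G$ measure noise and dissimilarity. The proof differentiates and telescopes the weighted loss as if its weights were constant. The feedback from losses to weights is therefore outside the analysis.

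This feedback matters. For some rules the aggregated gradient stays away from zero forever, although all assumptions of [6] hold. We prove a convergence theorem that includes the feedback, for an arbitrary rule, and show that its residual error is exact.

**Our contributions are as follows.**

- We prove a finite-time bound for every loss-driven rule, with local steps, client sampling, gradient alignment and weights computed after local training (Theorem 5.1). For every continuous rule, a lower bound against all algorithms matches its floor, including the constant (Theorem 5.2).
- For Lipschitz rules that depend only on loss differences, the floor is a maximal circulation per unit length. It is reached within $\epsilon$ in $O(\epsilon^{-2})$ rounds, with explicit dimension-free constants (Theorem 5.3).
- For entropy-based aggregation, we remove the fixed weights, the dissimilarity assumption and the $\chi^2$ term from (1) (Corollary 5.4). We show that client sampling singles out the exponential (Theorem 5.5), and that the fair-angle switch of FedEBA+ creates a positive floor, which can be repaired (Proposition 5.6).
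- We give a sharp variance comparison with FedAvg for all convex losses (Theorem 5.7).

## 2 Related Work

One line of work starts from a fair objective and derives weights from its gradient. Examples are q-FFL [2], TERM [3], PropFair [4] and KL-robust FL [7, 8]. For the entropic objective, Guo and Yang [8] use $O(\epsilon^{-3})$ rounds with bounded Lipschitz losses. They allow noisy loss values, whereas we follow [6] in using exact ones, so the round counts are not directly comparable. These analyses do not apply to a rule that has no objective.

A second line allows general weights and measures progress on a fixed weighted loss [9–12]. Its error terms grow with the discrepancy between the two sets of weights. Our metric is the reweighted gradient of [6], and the relevant discrepancy is to a much larger class than the constant vectors. The form of our dissimilarity condition follows [13, 14]. Letcher [15] proves non-convergence in multi-loss games, where players control different variables.

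The qualitative link between cycles and integrability is classical in demand theory [16]. The alternative between closed curves and Lyapunov functions of a cone field is known in geometry [17–20]. Lemma C.1 is a version of that alternative, and our proof uses the volume-function idea of Geroch and Hawking [17]. What we add is the family of cones that gives the exact FL error, the finite-time analysis that attains it, and the consequences for entropy-based aggregation.

## 3 Preliminaries and Metrics

**Notations.** There are $m\ge2$ clients with losses $F=(F_1,\dots,F_m):\mathbb R^d\to\mathbb R^m$. Let $\Sigma$ be the probability simplex, $\mathbf 1$ the all-ones vector, and $Q=[0,R]^m$. For $v\in\mathbb R^m$, write $\bar v$ for its mean and
$$|v|_\circ=\tfrac12(\max_iv_i-\min_iv_i).$$
Let $r(x)$ be the radius of the smallest ball containing all $\nabla F_i(x)$. Subtracting the centre shows that, whenever $\sum_ia_i=0$,

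$$
|\langle a,v\rangle|\le\|a\|_1|v|_\circ,\qquad \Big\|\sum_ia_i\nabla F_i(x)\Big\|\le\|a\|_1\,r(x).\tag{2}
$$

**Problem formulation.** Each round draws a nonempty client set $S$ independently from a fixed distribution. A measurable map $\pi^S:Q\to\Sigma$, supported on $S$, converts losses to weights. The *rule* is $p(u)=\mathbb E_S\,\pi^S(u)$. Entropy-based aggregation (EBA) uses
$$\pi_i^S(u)=e^{u_i/\tau}\Big/\sum_{j\in S}e^{u_j/\tau},\qquad i\in S.$$
We write $s(u)$ for these weights when $S=[m]$.

**Metrics.** As in [6], convergence is measured by the aggregated gradient
$$V(x)=\sum_ip_i(F(x))\nabla F_i(x),$$
and fairness by $\operatorname{var}F(x)$, where $\operatorname{var}v=\frac1m\|v-\bar v\mathbf 1\|^2$.

**Assumption 1.** Each $F_i$ is nonnegative and $L$-smooth.

**Assumption 2.** Stochastic gradients are conditionally unbiased with variance at most $\sigma^2$. Clients draw their samples independently.

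**Assumption 3.** Whenever $F(x)\in Q$, we have $r(x)^2\le\zeta^2+B^2\|V(x)\|^2$.

The dissimilarity assumption of [6] implies Assumption 3 (Appendix A). Assumption 1 gives $\|\nabla F_i\|^2\le2LF_i$. Hence all client gradients have norm at most $G:=\sqrt{2LR}$ when $F(x)\in Q$, and Assumption 3 always holds with $(\zeta,B)=(G,0)$.

## 4 Loss-Driven Aggregation: Algorithm and Potentials

### 4.1 The algorithm

**Algorithm 1.** Fix learning rates $\eta_L,\eta$ and an alignment parameter $\alpha\in[0,1]$. Put $h=\eta_LK$ and $\gamma=\eta h$. In round $t=0,\dots,T-1$:

1. Draw $S$ and set $\pi=\pi^S(F(x_t))$. Let $\tilde g=\sum_i\pi_i\nabla F_i(x_t)$, which is computed only if $\alpha>0$.
2. Each $i\in S$ starts from $x^i_0=x_t$ and takes $K$ steps $x^i_{k+1}=x^i_k-\eta_L[(1-\alpha)g^i_k+\alpha\tilde g]$, where $g^i_k$ is a stochastic gradient at $x^i_k$.
3. Choose weights $\hat\pi\in\Sigma$ supported on $S$ with
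$$\|\hat\pi-\pi\|_1\le\Lambda\max_{i\in S}|F_i(x^i_K)-F_i(x_t)|.$$
4. Set $y=x_t+\eta\sum_i\hat\pi_i(x^i_K-x_t)$. Put $x_{t+1}=y$ if $F(y)\in Q$, and restart from $x_{t+1}=x_0$ otherwise.

Step 3 allows $\hat\pi=\pi$, with $\Lambda=0$. It also allows the post-training softmax of [6], with $\Lambda=1/\tau$, because

$$
\|Ds(u)z\|_1=\tau^{-1}\sum_is_i\,|z_i-\langle s,z\rangle|\le|z|_\circ/\tau.\tag{3}
$$

With that choice, Algorithm 1 is the gradient-alignment branch of FedEBA+ together with a restart test. The test is unnecessary when the losses lie in $[0,R]$.

### 4.2 The defect of a rule

**Definition 4.1.** A *$\kappa$-potential* for $p$ is a function $U\in C^1(\mathbb R^m)$ with the following properties.

- For some finite $\Gamma,M$ and all $u,u'$, we have $\|\nabla U(u)\|_1\le\Gamma$ and $\|\nabla U(u)-\nabla U(u')\|_1\le M\|u-u'\|_\infty$.
- On $Q$, we have $\lambda(u):=\langle\mathbf 1,\nabla U(u)\rangle\ge1$ and $\|\nabla U(u)/\lambda(u)-p(u)\|_1\le\kappa$.

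The *defect* $\kappa_*$ is the infimum of the $\kappa$ for which a $\kappa$-potential exists.

The linear potential $\langle w,u\rangle$ gives $\kappa_*^2\le\sup_u\|p(u)-w\|_1^2\le\sup_u\chi^2_{w\|p(u)}$. So the squared defect never exceeds the worst-case divergence in (1). It can be far smaller: for EBA it is zero at every temperature, while the divergence is unbounded as $\tau\to0$.

## 5 Analysis of Convergence and Fairness

### 5.1 Convergence Analysis of General Rules

With suprema over $x$ such that $F(x)\in Q$, and with $\pi=\pi^S(F(x))$, define

$$
\omega=\sup_x\|p(F(x))\|^2,\qquad
\nu^2=\sup_x\mathbb E_S\Big[\frac{(1-\alpha)^2\sigma^2\|\pi\|^2}{K}+\Big\|\sum_i\pi_i\nabla F_i(x)-V(x)\Big\|^2\Big].
$$

Under full participation, $\nu^2=(1-\alpha)^2\omega\sigma^2/K$.

**Theorem 5.1 (Upper bound).** Let Assumptions 1–3 hold, and let $U$ be a $\kappa$-potential with $\beta:=1-\kappa^2B^2>0$. Suppose that $F(x_0)\in Q$ and

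$$
U(F(x))\ge U(F(x_0))\quad\text{whenever }F(x)\notin Q.\tag{4}
$$

Let $\Delta>0$ be an upper bound on $U(F(x_0))-\inf_xU(F(x))$. Put
$$
\epsilon_\kappa^2=\frac{\kappa^2\zeta^2}{\beta},\qquad \mathcal L=L(\Gamma+2MR),\qquad
\gamma=\min\Big\{\frac{\beta}{4\mathcal L},\sqrt{\frac{\Delta}{\mathcal L(\nu^2+\epsilon_\kappa^2)T}}\Big\}.
$$
Take $h\le\min\{1/(2L),\Delta/(C\gamma T)\}$, where $C$ is given in (8). Then Algorithm 1 satisfies

$$
\mathbb E\min_{t<T}\|V(x_t)\|^2\le\epsilon_\kappa^2+\frac{12}{\beta}\sqrt{\frac{\mathcal L\Delta(\nu^2+\epsilon_\kappa^2)}{T}}+\frac{32\mathcal L\Delta}{\beta^2T}.\tag{5}
$$

If $\kappa=0$, or if $\lambda$ is constant on $Q$, the same bound holds for $\frac1T\sum_{t<T}\mathbb E\|V(x_t)\|^2$.

Condition (4) is vacuous for losses in $[0,R]$. The algorithm never evaluates $U$, whose constants enter only the learning rates. The proof is in Appendix B.

**Theorem 5.2 (The floor is exact).** Let $p$ be continuous and $\zeta>0$. Consider losses with values in $[0,R]$ that satisfy Assumptions 1–3, and put

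$$
\epsilon_*=\begin{cases}\kappa_*\zeta\big/\sqrt{1-\kappa_*^2B^2},&\kappa_*B<1,\\ \infty,&\kappa_*B\ge1.\end{cases}
$$

1. For every $\epsilon>\epsilon_*$, Algorithm 1 achieves
$$\mathbb E\min_{t<T}\|V(x_t)\|^2\le\epsilon^2+O\big(\nu/\sqrt T+1/T\big).$$
The hidden constant depends only on $p,\epsilon,\zeta,B,L,R$.
2. For every $0<\epsilon<\epsilon_*$, there are such losses, with $d=1$, $\sigma=0$ and some finite $L$, for which $|V(x)|>\epsilon$ at every $x$.
3. Part 2 persists when a stationary point is promised. For the same $\epsilon$ and any $N,\delta>0$, there is a finite family of such instances, each having a zero of $V$, with $L$ independent of $N,\delta$. On a uniformly drawn member, any randomized algorithm making $N$ exact queries to $(F,\nabla F)$ returns a point with $|V|\le\epsilon$ with probability at most $\delta$.

The proof is in Appendix C. When $B=0$, the hard instances satisfy the assumptions of [6, Theorem 5.1] with $\sigma_G=\zeta$, and the exact floor is $\kappa_*\sigma_G$.

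The constants in part 1 come from a nearly optimal potential. For rules that depend only on loss differences, they can be made explicit. Let $D>0$ and $\mathcal C=\{u:|u|_\circ\le D\}$. Suppose $p:\mathcal C\to\Sigma$ satisfies $\|p(u)-p(u')\|_1\le\Lambda_p|u-u'|_\circ$. Define

$$
\kappa_\circ=\sup\frac{-\oint\langle p(u),du\rangle}{\oint|du|_\circ},\tag{6}
$$

where the supremum is over closed polygons in $\mathcal C$ with nonzero denominator.

**Theorem 5.3 (Explicit complexity at the exact floor).** Let Assumptions 1–2 hold, with $F(x)\in\mathcal C$, $r(x)\le\zeta$ and $\|p(F(x))\|^2\le\omega$ for all $x$. Put $\mathcal L=L+\Lambda_p\zeta^2$ and $\Delta=\max_iF_i(x_0)+4D$. Run Algorithm 1 with full participation, $\alpha=0$, $\hat\pi=\pi$ and no restarts. For $\epsilon>0$, choose

$$
T\ge\frac{64\mathcal L\Delta}{\epsilon^2},\quad K\ge\frac{1024\,\omega\sigma^2}{\epsilon^2},\quad
\gamma=\frac{\epsilon}{8\mathcal L(\kappa_\circ\zeta+\epsilon)},\quad h\le\frac{\epsilon}{64L(2\zeta+\sigma+\epsilon)}.
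$$

Then
$$\Big(\frac1T\sum_{t<T}\mathbb E\|V(x_t)\|^2\Big)^{1/2}\le\kappa_\circ\zeta+\epsilon.$$
Conversely, for every $0<\epsilon'<\kappa_\circ\zeta$, some such instance with finite $L$ has $\|V\|>\epsilon'$ everywhere.

The proof is in Appendix D.

**Remark (A floor in closed form).** Let $m=3$ and $p_i=s_i(u)+b(u_{i+1}-u_{i-1})$, with cyclic indices and small $b>0$. The gradient field $s$ has no circulation and $\|p-s\|_1\le4bD$, so $\kappa_\circ\le4bD$. Now follow the hexagon $(2D,0,0)\to(2D,2D,0)\to(0,2D,0)\to\cdots$. Each edge has length $D$, and $p-s$ integrates to $-4bD^2$ along it. The floor is therefore exactly $4bD\zeta$.

### 5.2 Convergence Analysis of Entropy-Based Aggregation

**Corollary 5.4.** Let only Assumptions 1–2 hold, and use EBA with post-training losses and full participation. Put $f_\tau=\tau\log(\frac1m\sum_ie^{F_i/\tau})$, $R=f_\tau(x_0)+\tau\log m$ and $\mathcal L=L(1+2R/\tau)$. Then $V=\nabla f_\tau$. For every $\tau>0$ and $\alpha\in[0,1]$, the learning rates of Theorem 5.1 give

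$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f_\tau(x_t)\|^2\le12(1-\alpha)\sigma\sqrt{\frac{\omega\mathcal L\Delta}{KT}}+\frac{32\mathcal L\Delta}{T}.
$$

If instead the losses lie in $[0,R]$ and $n$ clients are sampled uniformly, then (5) holds with $\kappa=0$ and $\mathcal L=L(1+2R/\tau)$. If also $|F(x)|_\circ\le D$ for all $x$, then
$$
\nu^2\le\frac{e^{2D/\tau}\sigma^2}{nK}+\frac{e^{4D/\tau}G^2}{n}\cdot\frac{m-n}{m-1}.
$$

**Remark (Comparison with (1)).** The terms in $\sigma_G$ and $\chi^2$ have disappeared, as has the extra assumption that [6] needs for $\alpha\ne0$. The ratio $\mathcal L/L$ accounts for the movement of the weights. For constant positive weights $w$, Theorem 5.1 applies with $\mathcal L=L$ and $R=\langle w,F(x_0)\rangle/\min_iw_i$. It then replaces the factor $\sqrt m\|w\|^2$ in (1) by $\|w\|$, which is never larger.

When $\omega=O(1/m)$, the leading term is optimal up to the factor $\sqrt{\mathcal L/L}$. Indeed, identical clients give a single smooth problem, which in high dimension needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients [21].

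Under full participation, every rule $p_i\propto\phi(u_i)$ with positive $C^1$ score $\phi$ has zero defect: use a multiple of $\sum_i\int_0^{u_i}\phi$. Sampling changes this.

**Theorem 5.5 (Sampling singles out entropy).** Let $m\ge4$ and $2\le n<m$. Sample $n$ clients uniformly and use $\pi^S_i=\phi(u_i)/\sum_{j\in S}\phi(u_j)$, where $\phi:[0,R]\to(0,\infty)$ is $C^1$. Then $\kappa_*=0$ if and only if $\phi(u)=c_0e^{cu}$ for some $c_0>0$ and $c\in\mathbb R$.

The complete FedEBA+ also has a second branch. It is used when the angle between $F(x_t)$ and $\mathbf 1$ is at most $\theta$, and it mixes in uniformly averaged one-step updates. Under full participation, and to first order in $\eta_L$, the update direction follows the rule

$$
p(u)=\begin{cases}s(u),&\angle(u,\mathbf 1)>\theta,\\(1-a)s(u)+a\mathbf 1/m,&\text{otherwise},\end{cases}
\qquad a=\frac{\alpha}{\alpha+(1-\alpha)K}.\tag{7}
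$$

Write $U_0(u)=\tau\log(\frac1m\sum_ie^{u_i/\tau})$.

**Proposition 5.6 (The fair-angle switch).** Let $m\ge3$, $a\in(0,1]$ and $0<\theta<\arccos(m^{-1/2})$. There are smooth periodic losses on $\mathbb R$, with values in $[0,R]$, for which rule (7) has $\inf_x|V(x)|>0$. In contrast, for any Lipschitz $\chi:\mathbb R\to[0,1]$, the rule
$$s(u)-\chi\big(U_0(u)-\bar u\big)\,\big(s(u)-\mathbf 1/m\big)$$
has a $0$-potential with $\Gamma=1$.

Adaptive mixing is thus safe if it is driven continuously by the entropic gap $U_0-\bar u$. The three results of this subsection are proved in Appendix E.

### 5.3 Fairness Analysis

Theorem 5.4 of [6] compares variances in a regression model and in a model with an outlier. The following comparison holds for all convex losses.

**Theorem 5.7.** Let the $F_i$ be convex and differentiable, let $x_{\rm Avg}$ minimize their average, and let $V(x_p)=0$. Suppose that $v=F(x_p)$ and $p(v)$ have Pearson correlation $\varrho>0$. Then
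$$\operatorname{var}F(x_p)\le\varrho^{-2}\operatorname{var}F(x_{\rm Avg}).$$
For each such pair $(v,p(v))$ the factor is best possible, even for strongly convex quadratics. For EBA,
$$\varrho^{-1}\le\min\{m-1,\ \cosh(|v|_\circ/\tau)\},$$
and the supremum of the variance ratio is exactly $(m-1)^2$ for every $\tau>0$.

If the losses at $x_p$ take two distinct values, then $\varrho=1$ and EBA is at least as fair as FedAvg. For $m\ge3$, that conclusion does not extend to all strongly convex losses. The proof is in Appendix F.

## 6 Conclusions, Limitations and Future Works

The defect of a continuous loss-driven rule determines its exact worst-case stationarity error, and ordinary local SGD attains every larger accuracy. Entropy-based aggregation has zero defect even under client sampling, which gives a reason to prefer it over other self-normalized scores.

Our analysis uses exact loss values and a small local learning rate, so local steps help by averaging noise. The lower bounds allow any finite smoothness constant; for a prescribed $L$, the floor may be smaller. We do not claim that the dependence on $\tau$ in Corollary 5.4 is optimal. Rules with memory, such as [5], remain to be treated.

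## Appendix A. Assumptions for Convergence Analysis

Write $g_i=\nabla F_i(x)$. Read with constants uniform over the weights, the dissimilarity assumption of [6] is
$$\sum_iw_i\|g_i\|^2\le(1+A^2)\Big\|\sum_iw_ig_i\Big\|^2+\sigma_G^2\qquad\text{for all }w\in\Sigma.$$
Equivalently,
$$\max_{w\in\Sigma}\min_c\Big\{\sum_iw_i\big(\|g_i\|^2-2\langle c,g_i\rangle\big)+\frac{\|c\|^2}{1+A^2}\Big\}\le\sigma_G^2.$$

Put $\mu=A/\sqrt{1+A^2}<1$. The minimax theorem gives a point $c$ with $\|g_i-c\|\le\rho:=\sigma_G+\mu\|c\|$ for all $i$. Since $V$ is a convex combination of the $g_i$, we have $\|c\|\le\|V\|+\rho$. Therefore
$$r\le\rho\le\frac{\sigma_G+\mu\|V\|}{1-\mu},$$
which implies Assumption 3.

For $A=0$ this reads $r\le\sigma_G$. The converse then also holds, because a distribution supported in a ball of radius $r$ has variance at most $r^2$.

## Appendix B. Convergence Analysis of Algorithm 1

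**Lemma B.1 (Local updates).** Condition on the past, with $x_t=x$, and on $S$. Let $G_x\ge\max_i\|\nabla F_i(x)\|$, $H=2(G_x+\sigma)$ and $h\le1/(2L)$. Then $d_i:=(x-x^i_K)/h$ satisfies $\mathbb E\|d_i\|^2\le H^2$ and
$$d_i=(1-\alpha)\big(\nabla F_i(x)+\xi_i+e_i\big)+\alpha\tilde g.$$
The $\xi_i$ are independent and centred, with $\mathbb E\|\xi_i\|^2\le\sigma^2/K$. Also $\mathbb E\|e_i\|^2\le(LhH)^2$.

*Proof.* Let $Y$ be the largest $L^2$ norm of client $i$'s $K$ step directions. It is finite by induction. Each $x^i_k-x$ has $L^2$ norm at most $hY$. Hence $Y\le G_x+\sigma+LhY$, and so $Y\le H$.

Now take
$$\xi_i=\frac1K\sum_k\big(g^i_k-\nabla F_i(x^i_k)\big),\qquad e_i=\frac1K\sum_k\big(\nabla F_i(x^i_k)-\nabla F_i(x)\big).$$
Orthogonality of martingale differences bounds $\xi_i$, and smoothness bounds $e_i$. ∎

**Proof of Theorem 5.1.** All iterates satisfy $F(x_t)\in Q$. Put $H=2(G+\sigma)$ and

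$$
C_0=LH+m(\Lambda G+\sqrt{\Lambda L})H^2,\qquad C=3C_0\sqrt{\Gamma R\mathcal L}.\tag{8}
$$

In Steps 1–3, expectations are conditional on the past, and $x=x_t$.

*Step 1: the aggregated update.* We have $y=x-\gamma(V+z+b)$, where
$$z=\tilde g-V+(1-\alpha)\sum_i\pi_i\xi_i,\qquad b=(1-\alpha)\sum_i\pi_ie_i+\sum_i(\hat\pi_i-\pi_i)d_i.$$
Lemma B.1 gives $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le\nu^2$.

Let $Z=\max_{i\in S}\|d_i\|$, so that $\mathbb EZ^2\le mH^2$. Smoothness and the inequality $\min(a,a')\le\sqrt{aa'}$ yield
$$\|\hat\pi-\pi\|_1\le\min\{2,\ \Lambda hGZ+\tfrac12\Lambda Lh^2Z^2\}\le h(\Lambda G+\sqrt{\Lambda L})Z.$$
Thus $\mathbb E\|b\|\le C_0h$. The weights $\hat\pi$ are correlated with the noise, so we will use only this first moment.

*Step 2: one-step descent.* Let $\Psi=U\circ F$, and let $J$ be the Jacobian of $F$ at $x$. For any $v\in\mathbb R^d$,
$$\|Jv\|_\infty\le G\|v\|,\qquad\|F(x+v)-F(x)-Jv\|_\infty\le\tfrac L2\|v\|^2.$$
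Consequently,
$$\Psi(x+v)\le U(F(x)+Jv)+\tfrac{\Gamma L}2\|v\|^2\le\Psi(x)+\langle\nabla\Psi(x),v\rangle+\tfrac{\mathcal L}2\|v\|^2.$$

Condition (4) gives $\Psi(x_{t+1})\le\Psi(y)$. Since $\|\nabla\Psi(x)\|\le\Gamma G$, it follows that
$$\Psi(x_{t+1})-\Psi(x)\le X+\gamma\Gamma G\|b\|+\mathcal L\gamma^2\|b\|^2,$$
where $X=-\gamma\langle\nabla\Psi(x),V+z\rangle+\mathcal L\gamma^2\|V+z\|^2$.

The left side is at most $\Gamma R$, because both loss vectors lie in $Q$. Completing the square gives $X\ge-\Gamma^2G^2/(4\mathcal L)\ge-\Gamma R/2$. Therefore
$$
\Psi(x_{t+1})-\Psi(x)-X\le\gamma\Gamma G\|b\|+\min\{\tfrac32\Gamma R,\ \mathcal L\gamma^2\|b\|^2\}\le3\gamma\sqrt{\Gamma R\mathcal L}\,\|b\|.
$$
The last expression has expectation at most $\gamma Ch$.

*Step 3: the defect.* By Definition 4.1 and (2), $\nabla\Psi(x)=\lambda_t(V+e)$ with $\lambda_t=\lambda(F(x))$ and $\|e\|\le\kappa r(x)$. Put $W_t=\|V(x_t)\|^2-\epsilon_\kappa^2$. Assumption 3 gives
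$$\langle V+e,V\rangle\ge\tfrac12\big(\|V\|^2-\|e\|^2\big)\ge\tfrac\beta2W_t.$$
With $a_t=\lambda_t\beta/2-\mathcal L\gamma\ge\beta/4$, we obtain

$$
\mathbb E\Psi(x_{t+1})-\Psi(x_t)\le-\gamma a_tW_t+\mathcal L\gamma^2(\nu^2+\epsilon_\kappa^2)+\gamma Ch.\tag{9}
$$

*Step 4: summation.* Sum (9) up to any stopping time $T'\le T$. The choices of $h$ and $\gamma$ give

$$
\frac1T\,\mathbb E\sum_{t<T'}a_tW_t\le\frac{2\Delta}{\gamma T}+\mathcal L\gamma(\nu^2+\epsilon_\kappa^2)\le3\sqrt{\frac{\mathcal L\Delta(\nu^2+\epsilon_\kappa^2)}T}+\frac{8\mathcal L\Delta}{\beta T}.
$$

Let $T'$ be the first $t<T$ with $W_t\le0$, or $T$ if there is none. Then
$$\sum_{t<T'}a_tW_t\ge\frac{\beta T}4\Big(\min_{t<T}W_t\Big)_+,$$
which proves (5).

If $\kappa=0$, every $W_t$ is nonnegative. If $\lambda$ is constant, so is $a_t$. In either case, taking $T'=T$ gives the averaged bound. ∎

## Appendix C. Analysis of the Exact Floor

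Call a smooth periodic curve $c:\mathbb R\to Q$ a *$\kappa$-cycle* if
$$\langle p(c),c'\rangle+\kappa|c'|_\circ<0\quad\text{everywhere}.$$

**Lemma C.1.** Let $p$ be continuous and $\kappa\ge0$. A $\kappa$-cycle exists if and only if $\kappa<\kappa_*$.

*Proof.* By compactness, a $\kappa$-cycle is also a $\kappa'$-cycle for some $\kappa'>\kappa$. By (2), a $\kappa'$-potential would strictly decrease along this closed curve, which is impossible. Hence $\kappa_*\ge\kappa'>\kappa$.

Conversely, let $\delta=(\kappa_*-\kappa)/3>0$. Extend $p$ to $\mathbb R^m$ by projection onto $Q$. Choose $\rho>0$ such that $\|p(u)-p(u')\|_1\le\delta$ whenever $\|u-u'\|_\infty\le2\rho$. Let $Q^+=(-2\rho,R+2\rho)^m$.

Call a segment from $u$ to $u'$ in $Q^+$ *descending* if
$$\langle p(z),u'-u\rangle+(\kappa+\delta)|u'-u|_\circ<0$$
at every point $z$ of the closed segment. Write $u\to u'$ if a chain of one or more descending segments leads from $u$ to $u'$. This relation is transitive and open. Also $u\to u-t\mathbf 1$ whenever $t>0$ and both points lie in $Q^+$.

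*There is a closed chain.* Suppose not. Define
$$W(u)=\operatorname{vol}\{z:u\to z\}\quad\text{on }Q^+,$$
and set $W=0$ elsewhere. This function is bounded and Borel, and $u\to u'$ implies $W(u)\ge W(u')$.

The inequality is strict when $u'=u-t\mathbf 1$. Indeed, $\{z:u\to z\to u'\}$ is open and nonempty, and none of its points satisfies $u'\to z$.

Let $\varphi$ be a smooth radial bump supported in the Euclidean ball of radius $\rho$, with negative radial derivative on $(0,\rho)$. Put $U=W*\varphi\in C_c^\infty$, and fix $u\in Q$. Pairing $y$ with its reflection $y^*=y-2\bar y\mathbf 1$ gives
$$
\lambda(u)=\langle\mathbf 1,\nabla U(u)\rangle=\int_{\bar y>0}\big(W(u+y)-W(u+y^*)\big)\,|\langle\mathbf 1,\nabla\varphi(y)\rangle|\,dy>0.
$$

Next suppose that $\langle p(u),v\rangle+(\kappa+2\delta)|v|_\circ<0$. For $\|y\|\le\rho$ and $0<t\|v\|_\infty<\rho$, the segment from $u+y$ to $u+y+tv$ is descending by (2). Thus $U(u+tv)\le U(u)$, and so $\langle\nabla U(u),v\rangle\le0$.

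For arbitrary $z\in\mathbb R^m$, apply this to $v=z-k\mathbf 1$, with $k$ decreasing to $\langle p(u),z\rangle+(\kappa+2\delta)|z|_\circ$. We obtain
$$\langle\nabla U(u)/\lambda(u)-p(u),z\rangle\le(\kappa+2\delta)\|z\|_\infty.$$
Hence $U/\min_Q\lambda$ is a $(\kappa+2\delta)$-potential. This contradicts $\kappa+2\delta<\kappa_*$.

*From a chain to a cycle.* Parametrize a closed chain by a periodic, piecewise linear curve $c_0$. Off its vertices, $\langle p(c_0),c_0'\rangle+(\kappa+\delta)|c_0'|_\circ$ is bounded above by a negative constant. This expression is convex in the velocity, and $p$ is uniformly continuous. By Jensen's inequality, it stays negative for a sufficiently fine mollification of $c_0$, which still lies in $Q^+$.

Finally, contract toward the centre of $Q$ by the factor $R/(R+4\rho)$. This maps $Q^+$ into $Q$ and moves each point by at most $2\rho$ in the sup norm. By (2), the image is a $\kappa$-cycle. ∎

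**Proof of Theorem 5.2.**

*Part 1.* Choose $\kappa>\kappa_*$ with $\kappa B<1$ and $\epsilon_\kappa<\epsilon$. Apply Theorem 5.1 with $\Delta=\Gamma R$. By Young's inequality, the term of order $\epsilon_\kappa/\sqrt T$ is at most $\epsilon^2-\epsilon_\kappa^2+O(1/T)$.

*Part 2.* The condition $\epsilon<\epsilon_*$ says that
$$\kappa:=\epsilon\big/\sqrt{\zeta^2+B^2\epsilon^2}<\kappa_*.$$
Take a $\kappa$-cycle $c$, and a smooth periodic function $a$ with
$$\kappa|c'|_\circ<a<-\langle p(c),c'\rangle.$$
Solve $t'(x)=\epsilon/a(t(x))$ and set $F(x)=c(t(x))$. These losses are smooth and periodic, so they are $L$-smooth for some $L$. They satisfy
$$V=\frac{\epsilon\langle p(c),c'\rangle}{a}<-\epsilon,\qquad r^2=|F'|_\circ^2<\frac{\epsilon^2}{\kappa^2}=\zeta^2+B^2\epsilon^2\le\zeta^2+B^2V^2.$$

*Part 3.* Let $P$ be a period of this $F$. Define $\psi$ by $\psi(0)=0$, with $\psi'(x)=\cos^2(\pi x/(2P))$ on $[0,2P]$ and $\psi'=1$ elsewhere. For $1\le j\le j_{\max}$, put
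$$F^{(j)}(x)=F(\psi(x-2jP)).$$
The reparametrization multiplies both $r$ and $V$ by $\psi'\in[0,1]$. It therefore preserves Assumption 3 and creates a zero of $V$. The smoothness constant does not depend on $j$.

Since $\psi(2P)=P$, the instance $F^{(j)}$ equals $F$ outside the window $(2jP,2(j+1)P)$. Fix the algorithm's random seed and run it on $F$. Its queries and output meet at most $N+1$ windows. For every other $j$, the run on $F^{(j)}$ is identical and returns a point with $|V|>\epsilon$. Take $j_{\max}\ge(N+1)/\delta$. ∎

## Appendix D. Analysis of Shift-Invariant Rules

**Proof of Theorem 5.3.** Reversing a polygon shows that $\kappa_\circ\ge0$. Subtracting the constant field $\mathbf 1/m$ and using (2) shows that $\kappa_\circ\le2$.

*Upper bound.* Write $x_{t+1}=x_t-\gamma d_t$ and $u_t=F(x_t)$. Integrating $r\le\zeta$ along the step gives $|u_{t+1}-u_t|_\circ\le\zeta\gamma\|d_t\|$. Hence, along the straight segment,
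$$
\int_{u_t}^{u_{t+1}}\langle p,du\rangle\le\langle p(u_t),u_{t+1}-u_t\rangle+\frac{\Lambda_p}2|u_{t+1}-u_t|_\circ^2\le-\gamma\langle V(x_t),d_t\rangle+\frac{\mathcal L\gamma^2}2\|d_t\|^2.
$$

Close the polygon with the segment from $u_T$ to $u_0$. Its integral is at most $\max_iF_i(x_0)$, and its length is at most $2D$. By (6), every sample path satisfies

$$
\sum_{t<T}\langle V(x_t),d_t\rangle\le\frac\Delta\gamma+\sum_{t<T}\Big(\kappa_\circ\zeta\|d_t\|+\frac{\mathcal L\gamma}2\|d_t\|^2\Big).\tag{10}
$$

Let $Y$ and $N$ be the root mean squares of $\|V(x_t)\|$ and $\|d_t-V(x_t)\|$, taken over $t<T$ and all randomness. Both are finite, since gradients grow at most linearly. Put $a=\kappa_\circ\zeta+\epsilon$ and $\vartheta=\epsilon/a\in(0,1]$.

Apply Lemma B.1 with $G_x=\|V(x)\|+2\zeta$. Minkowski's inequality gives
$$N\le\sigma\sqrt{\omega/K}+2Lh(Y+2\zeta+\sigma)\le\epsilon/16+\vartheta Y/32.$$

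Suppose that $Y\ge a$. Then
$$N\le\vartheta Y/8,\qquad \mathcal L\gamma=\vartheta/8,\qquad \Delta/(\gamma T)\le\epsilon a/8\le\vartheta Y^2/8.$$
Taking expectations in (10) and using Cauchy–Schwarz,
$$
Y^2\le YN+\kappa_\circ\zeta(Y+N)+\frac\vartheta{16}(Y+N)^2+\frac\vartheta8Y^2\le\kappa_\circ\zeta Y+\frac\vartheta2Y^2.
$$
Thus $(1-\vartheta/2)Y\le(1-\vartheta)a$, a contradiction. So $Y<a$.

*Lower bound.* Put $\kappa=\epsilon'/\zeta<\kappa_\circ$. Mollify a polygon whose ratio in (6) exceeds $\kappa$. This gives a smooth closed curve $c$ in $\mathcal C$ on which $\langle p(c),c'\rangle+\kappa|c'|_\circ$ has negative mean.

Replacing $c$ by $c+k\mathbf 1$ adds exactly $k'$ to this expression. A suitable smooth periodic $k$ therefore makes it negative everywhere. Adding a constant to $k$ makes the curve nonnegative. Now reparametrize as in part 2 of Theorem 5.2, with $B=0$. ∎

## Appendix E. Entropy Analysis

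**Proof of Corollary 5.4.** The function
$$U(u)=\mathbb E_S\,\tau\log\Big(\frac1{|S|}\sum_{j\in S}e^{u_j/\tau}\Big)$$
has gradient $p$. By (3), it is a $0$-potential with $\Gamma=1$ and $M=1/\tau$.

Under full participation, $U(u)\ge\max_iu_i-\tau\log m$. For the stated $R$, this gives both $F(x_0)\in Q$ and (4). For bounded losses, (4) is vacuous. In both cases, apply Theorem 5.1 with $(\zeta,B)=(G,0)$.

It remains to bound $\nu$ under sampling. Put $a_i=e^{F_i(x)/\tau}$, $g_i=\nabla F_i(x)$ and $c=\sum_ia_ig_i/\sum_ia_i$. First, $\|\pi\|^2\le\max_i\pi_i\le e^{2D/\tau}/n$.

Second, the vectors $a_i(g_i-c)$ sum to zero. The variance formula for sampling without replacement gives
$$
\mathbb E\|\tilde g-V\|^2\le\mathbb E\|\tilde g-c\|^2\le\frac1{(na_{\min})^2}\cdot\frac{n(m-n)}{m(m-1)}\sum_ia_i^2\|g_i-c\|^2.
$$
The last sum is at most $a_{\max}\sum_ia_i\|g_i\|^2\le ma_{\max}^2G^2$, and $a_{\max}/a_{\min}\le e^{2D/\tau}$. ∎

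The next lemma is the classical small-loop argument behind the Frobenius condition; compare [16].

**Lemma E.1.** Let $p$ be $C^1$ with $p_1>0$ and $\kappa_*=0$. Put $\Omega_{ij}=\partial_ip_j-\partial_jp_i$. Then
$$p_1\Omega_{23}+p_2\Omega_{31}+p_3\Omega_{12}=0$$
in the interior of $Q$.

*Proof.* At an interior point $u$, let $a=(p_2,-p_1,0,\dots,0)$ and $b=(p_3,0,-p_1,0,\dots,0)$. Both are orthogonal to $p(u)$. The number $\sum_{ij}\Omega_{ij}a_ib_j$ is $p_1$ times the displayed expression. Suppose it is nonzero, and exchange $a$ and $b$ if necessary so that it equals $-2\mu<0$.

For $e(t)=a\cos t+b\sin t$, the function $\langle Dp(u)e,e'\rangle$ has mean $-\mu$. Choose a periodic $k$ with $k'=-\mu-\langle Dp(u)e,e'\rangle$. The curve $c=u+\delta e+\delta^2k\mathbf 1$ then satisfies
$$\langle p(c),c'\rangle=-\mu\delta^2+o(\delta^2)$$
uniformly in $t$. For small $\delta$ it is a $0$-cycle, contradicting Lemma C.1. ∎

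**Proof of Theorem 5.5.** For $\phi=c_0e^{cu}$, the function $\mathbb E_S\,c^{-1}\log\sum_{j\in S}e^{cu_j}$ is a $0$-potential. When $c=0$, use $\bar u$.

Conversely, suppose that $\kappa_*=0$ and that $\phi$ is nonconstant. Put $a_i=\phi(u_i)$, $k_i=\phi'(u_i)/\phi(u_i)$ and $a_S=\sum_{j\in S}a_j$. With sums over sets of size $n$, define
$$P_i=\sum_{S\ni i}a_S^{-1},\qquad N_{ij}=\sum_{S\ni i,j}a_S^{-2}.$$
Then $\binom mnp_i=a_iP_i$ and $\binom mn\Omega_{ij}=-a_ia_j(k_i-k_j)N_{ij}$. Lemma E.1 becomes

$$
P_1N_{23}(k_2-k_3)+P_2N_{31}(k_3-k_1)+P_3N_{12}(k_1-k_2)=0.\tag{11}
$$

Fix $u_1,u_2,u_3\in(0,R)$, and let $a_4=\dots=a_m=t$ range over the nondegenerate interval $\phi((0,R))$. The left side of (11) is rational in $t$, so it vanishes identically. With $b_j=\binom{m-3}{n-j}$,

$$
P_1=\frac{b_1}{a_1+(n-1)t}+\sum_{j=2,3}\frac{b_2}{a_1+a_j+(n-2)t}+\frac{b_3}{a_1+a_2+a_3+(n-3)t},
$$
$$
N_{23}=\frac{b_2}{(a_2+a_3+(n-2)t)^2}+\frac{b_3}{(a_1+a_2+a_3+(n-3)t)^2}.
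$$

The other factors are obtained by permuting indices.

*Case $n=2$.* Here $b_1=m-3>0$, $b_2=1$ and $b_3=0$. Choose $u_1$ with $a_1\notin\{a_2,a_3\}$. Only $P_1$ has a pole at $t=-a_1$, and $N_{23}$ is a positive constant. Hence $k_2=k_3$.

*Case $n\ge3$.* Here $b_2>0$, since $n<m$. Put $t_0=-(a_2+a_3)/(n-2)$. For all but finitely many values of $a_1$, every denominator containing $a_1$ is nonzero at $t_0$, and $P_1(t_0)\ne0$. The second claim holds because $P_1(t_0)$ is rational in $a_1$ and positive for large $a_1$.

Choose such an $a_1$. The last two terms of (11) have at most simple poles at $t_0$, while $P_1N_{23}$ has a double pole. Again $k_2=k_3$.

Since $u_2,u_3$ were arbitrary, $\phi'/\phi$ is constant. ∎

**Proof of Proposition 5.6.** On the connected set $\{R>u_1>\dots>u_m>0\}$, the angle with $\mathbf 1$ takes every value in $(0,\arccos(m^{-1/2}))$. Pick a point $u$ in this set with angle $\theta$. By strict convexity of the exponential, the vectors $\mathbf 1,u,s(u)$ are linearly independent.

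Put $U_1=(1-a)U_0+a\bar u$. The two branches of (7) are $\nabla U_0$ and $\nabla U_1$. The gradient of the angle is a combination of $u$ and $\mathbf 1$ with nonzero coefficient on $u$. Hence the map $(U_0,U_1,\angle(\cdot,\mathbf 1))$ is a submersion at $u$.

For small $\delta>0$, a smooth local section lifts the loop
$$\big(U_0(u),U_1(u),\theta\big)+\delta\big(\cos t-\tfrac14\sin2t,\ -\cos t-\tfrac14\sin2t,\ \sin t\big)$$
to a smooth periodic curve $c$ in $Q$. Take $F=c$. The rule equals $\nabla U_0$ when $\sin t>0$ and $\nabla U_1$ otherwise. In both cases,
$$V(t)=-\delta\big(|\sin t|+\tfrac12-\sin^2t\big)\le-\delta/2.$$

The repaired rule is Lipschitz and takes values in $\Sigma$. It is the gradient of $U_0(u)-\int_0^{U_0(u)-\bar u}\chi(z)\,dz$, which is therefore a $0$-potential with $\Gamma=1$. ∎

## Appendix F. Fairness Analysis via Variance

**Proof of Theorem 5.7.** Write $p=p(v)$ and $u=F(x_{\rm Avg})$. By convexity, $x_p$ minimizes $\langle p,F\rangle$ for this fixed $p$. Thus $\langle p,v\rangle\le\langle p,u\rangle$, while $\bar u\le\bar v$. With $q=p-\mathbf 1/m$, it follows that
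$$\varrho\,\|q\|\,\|v-\bar v\mathbf 1\|=\langle q,v\rangle\le\langle q,u\rangle\le\|q\|\,\|u-\bar u\mathbf 1\|.$$
This proves the inequality.

*Sharpness.* Let $v+z$ be the orthogonal projection of $v$ onto $\operatorname{span}\{\mathbf 1,p\}$. Its variance is $\varrho^2\operatorname{var}v$. Since $p$ is not uniform, there is a vector $b$ with $\langle p,b\rangle=0$ and $\bar b=-1$. For $\delta>0$, set
$$F_i(x)=v_i+(z_i+\delta b_i)x+\tfrac\delta2x^2.$$
Then $F(0)=v$, $V(0)=0$ and $x_{\rm Avg}=1$. As $\delta\to0$, we have $F(1)\to v+z$, so the variance ratio tends to $\varrho^{-2}$.

*The bound $m-1$.* For EBA, $v$ and $p$ are ordered in the same way. After sorting and centring, each is a nonnegative combination of the centred indicators of $\{1,\dots,j\}$, for $1\le j<m$. For $j\le k$, two such indicators have correlation
$$\sqrt{\frac{j(m-k)}{k(m-j)}}\ge\frac1{m-1}.$$
Bilinearity and the triangle inequality give $\varrho\ge1/(m-1)$.

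This value is approached by $v=(N+\sqrt N,N,\dots,N,0)$ as $N\to\infty$, because $p\to(1,0,\dots,0)$ and $v/N\to(1,\dots,1,0)$. Together with the sharpness construction, this gives the supremum $(m-1)^2$. Adding a common constant makes those losses nonnegative without changing the EBA weights or the variances.

*The hyperbolic bound.* We use the standard argument for Cassels' inequality. Put $X_{ij}=v_i-v_j$, $Y_{ij}=p_i-p_j$ and $E=e^{2|v|_\circ/\tau}$. Then $\varrho=\langle X,Y\rangle/(\|X\|\|Y\|)$.

By the mean value theorem, $Y_{ij}=t_{ij}X_{ij}$ with $t_{ij}\in[\ell,\ell E]$ for some $\ell>0$. Summing the inequalities $(t_{ij}-\ell)(\ell E-t_{ij})X_{ij}^2\ge0$ gives
$$\ell(1+E)\langle X,Y\rangle\ge\|Y\|^2+\ell^2E\|X\|^2\ge2\ell\sqrt E\,\|X\|\|Y\|.$$
Hence $\varrho\ge2\sqrt E/(1+E)=1/\cosh(|v|_\circ/\tau)$. ∎
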